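# Strong Convergence of an Inertial Projection Algorithm for Variational-like Inequalities with a Weakly Lower Semicontinuous Monotonicity Defect and Bregman Relatively Nonexpansive Mappings in Reflexive Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We look for a common solution of a generalized mixed variational-like inequality and a fixed-point problem for a Bregman relatively nonexpansive mapping. The trifunction is generalized relaxed $\alpha$-monotone, where $\alpha(u,v)$ is known, weakly lower semicontinuous in $u$, and at least $-o(\|v-u\|)$ as $v\to u$. No sign condition, compact perturbation structure or Minty solution is required. Under the usual convexity and hemicontinuity hypotheses, an inertial projection algorithm with backtracking converges strongly whenever a common solution exists. It projects onto sets that may be nonconvex. Its limit is a nearest common solution up to any prescribed tolerance, and is exactly the Bregman projection in the monotone case. For deterministic methods with local information about the operator, we show that the tolerance cannot be removed and that weak lower semicontinuity cannot be replaced by norm continuity. In a separable reflexive space, such a method can solve all Lipschitz equations having a zero in a given analytic set if and only if that set lies in a $\sigma$-compact set.

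## 1. Introduction

Let $X$ be a real reflexive Banach space with dual $X^*$, and let $C\subseteq X$ be nonempty, closed and convex. Given $G:C\times C\times C\to\mathbb R$ and $b:C\times C\to\mathbb R$, the generalized mixed variational-like inequality problem (GMVLIP) asks for $u\in C$ with

$$f(u,v):=G(v,u;u)+b(u,v)-b(u,u)\ge 0,\qquad \forall v\in C. \tag{1}$$

We write $\mathrm{Sol}$ for its solution set. For $T:C\to C$ with fixed-point set $F(T)$, we put $\Omega=\mathrm{Sol}\cap F(T)$. When $b=0$ and $G(v,u;w)=\langle Aw,v-u\rangle$, problem (1) is the classical variational inequality. Replacing $v-u$ by a function of $(v,u)$ gives the variational-like inequality of Parida et al. [2].

Following Fang and Huang [3], Preda et al. [4] called $G$ *generalized relaxed $\alpha$-monotone* if

$$G(v,u;v)-G(v,u;u)\ge\alpha(u,v),\qquad\forall u,v\in C, \tag{2}$$

where $\alpha(u,u+t(v-u))/t\to0$ as $t\downarrow0$. Negative values of $\alpha$ allow nonmonotone problems.

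Haugazeau's hybrid projection method was carried over to Bregman distances by Bauschke and Combettes [5]. Takahashi et al. [6] introduced the shrinking variant. Methods of these types were applied to (1) in [7, 8].

In 2021, Aldosary et al. [1] proposed the scheme

$$\left.\begin{aligned}
&u_n=x_n+\theta_n(x_n-x_{n-1}),\\
&v_n=\nabla g^*(\alpha_n\nabla g(u_n)+(1-\alpha_n)\nabla g(Tu_n)),\\
&w_n=\nabla g^*(\beta_n\nabla g(Tu_n)+(1-\beta_n)\nabla g(v_n)),\qquad z_n=\mathrm{res}^g_{G,b}w_n,\\
&C_n=\{z\in C:D_g(z,z_n)\le D_g(z,u_n)\},\\
&Q_n=\{z\in C:\langle\nabla g(x_0)-\nabla g(x_n),z-x_n\rangle\le0\},\qquad x_{n+1}=\mathrm{proj}^g_{C_n\cap Q_n}x_0 .
\end{aligned}\right\}\tag{3}$$

Their Theorem 2 asserts that $x_n\to\mathrm{proj}^g_\Omega x_0$ under (2). However, the proof of their Lemma 10 also uses $\alpha(u,v)+\alpha(v,u)\ge0$. Since $G$ is assumed antisymmetric in its first two variables, the left side of (2) is symmetric in $(u,v)$. The extra inequality therefore makes $G$ *monotone*, that is, (2) holds with $\alpha=0$. Without that inequality the assertion is false (Example 1).

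Later work treats systems with asymptotically quasi-nonexpansive mappings [9], bounded inertia with vanishing errors [10], and countable families of monotone constraints [11]. Projection methods for nonmonotone problems assume a solution of the Minty problem [12, 13], or a quantitative weakening of that condition [14]. Global search avoids such assumptions for equilibrium problems in $\mathbb R^n$ [15], and gives $\varepsilon$-optimal points for certain minimization problems in Hilbert space [16].

Here we prove strong convergence under (2) with no sign condition, for every $\alpha$ satisfying Assumption 3 below (Theorem 1). The set $\Omega$ may be nonconvex, and the class includes quasilinear elliptic operators that are not compact perturbations of monotone ones. When $G$ is suitably continuous in its third variable, one solution satisfying a relaxed Minty inequality can replace (2). We know of no earlier published strong convergence theorem for this class. The iteration has to differ from (3): it keeps all its cuts and may discard earlier half-spaces $Q_i$. Theorems 2 and 3 show the limits of any such result.

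Several ideas are borrowed. The accumulation of cuts comes from [6] and from exchange methods [17]. The backtracking is a geometric form of the finite-injury argument behind the uniform low basis theorem [18]. The negative results use resisting oracles in the sense of [19].

## 2. Preliminaries

**Assumption 1.** The convex function $g:X\to\mathbb R$ and its conjugate $g^*$ are finite and Fréchet differentiable everywhere.

Put $D_g(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle$. Direct expansion gives

$$D_g(q,p)=D_g(q,x)-D_g(p,x)+\langle\nabla g(x)-\nabla g(p),q-p\rangle. \tag{4}$$

We use the following theorem of Asplund and Rockafellar [20]. If $\varphi$ is proper, convex and lower semicontinuous, then $\varphi^*$ is Fréchet differentiable at $\xi$ with gradient $y$ if and only if every minimizing sequence of $\varphi-\xi$ converges in norm to $y$.

In particular, the coercive, uniformly Fréchet differentiable and totally convex functions of [1] satisfy Assumption 1. Every reflexive space carries a function satisfying it, namely half the square of an equivalent norm that is Fréchet smooth together with its dual norm [21].

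**Lemma 1.** *The gradient $\nabla g$ is a homeomorphism of $X$ onto $X^*$ with inverse $\nabla g^*$. Moreover:*

*(i) The sublevel sets of $D_g(\cdot,x)$ are weakly compact, and $\xi\mapsto D_g(y,\nabla g^*(\xi))$ is convex.*

*(ii) The conditions $y_n\to y$, $D_g(y_n,y)\to0$ and $D_g(y,y_n)\to0$ are equivalent.*

*(iii) If $y_n\rightharpoonup y$ and $D_g(y_n,x)\to D_g(y,x)$, then $y_n\to y$.*

*(iv) On a nonempty closed convex set $K$, the function $D_g(\cdot,x)$ has a unique minimizer $p=\mathrm{proj}^g_Kx$. For all $y\in K$, $\langle\nabla g(x)-\nabla g(p),y-p\rangle\le0$ and $D_g(y,p)\le D_g(y,x)$.*

*Proof.* The first assertion, (i) and (iv) are standard [5, 22]. If $y_n\to y$, both distances in (ii) tend to zero by continuity. For the converses, apply the Asplund–Rockafellar theorem to $g$ and to $g^*$, using $D_g(y,y_n)=D_{g^*}(\nabla g(y_n),\nabla g(y))$. Part (iii) follows from (4) and (ii). □

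**Lemma 2** (Fan [23]). *Let $Y$ be a nonempty subset of a Hausdorff topological vector space, and let $M(v)$, $v\in Y$, be compact sets. If $\mathrm{co}\{v_1,\dots,v_k\}\subseteq\bigcup_iM(v_i)$ for all $v_1,\dots,v_k\in Y$, then $\bigcap_{v\in Y}M(v)\neq\emptyset$.*

**Lemma 3** (Kechris, Saint Raymond; see [24, Section 21]). *An analytic subset of a Polish space either lies in a $\sigma$-compact set or contains a set that is closed in the space and homeomorphic to $\mathbb N^{\mathbb N}$.*

**Definition 1.** A mapping $T:C\to C$ is *Bregman relatively nonexpansive* if:

- $F(T)\ne\emptyset$;
- $D_g(p,Tu)\le D_g(p,u)$ for all $p\in F(T)$ and $u\in C$;
- $u_n\rightharpoonup p$ and $\|u_n-Tu_n\|\to0$ imply $p\in F(T)$.

The next assumption is taken from [1].

**Assumption 2.** For all $u,v,w\in C$:

(i) $G(v,u;\cdot)$ is continuous on line segments;

(ii) $G(\cdot,u;w)$ is convex and lower semicontinuous;

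(iii) $G(u,v;w)+G(v,u;w)=0$;

(iv) $b$ is continuous and convex in its second variable, and $b(u,u)-b(u,v)-b(v,u)+b(v,v)\ge0$.

Thus $f(u,u)=0$, and $f(u,\cdot)$ is convex and weakly lower semicontinuous.

**Assumption 3.** The function $\alpha:C\times C\to(-\infty,+\infty]$ satisfies:

(i) $\alpha(\cdot,v)$ is weakly sequentially lower semicontinuous for each $v\in C$;

(ii) for each $u\in C$ and $\varepsilon>0$ there is $\tau>0$ such that $\alpha(u,v)\ge-\varepsilon\|v-u\|$ whenever $v\in C$ and $\|v-u\|\le\tau$.

Condition (ii) replaces the limit that follows (2). It is one-sided, but is taken in norm rather than along segments. No uniformity in $u$ is required. The choice $\alpha=0$ covers the monotone case, which is the case treated by the argument of [1].

Assumptions 1–3 are in force in Sections 3–5. We write $B[u,r]$ for a closed ball, and call a weakly sequentially closed set *w-closed*.

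## 3. Existence of Solutions and Resolvent Operator

For $v\in C$, consider the w-closed set

$$M(v)=\{y\in C:f(v,y)+\alpha(y,v)\le0\},$$

and put $\Omega_\alpha=F(T)\cap\bigcap_{v\in C}M(v)$. We begin with a Minty-type lemma, whose proof follows the classical pattern.

**Lemma 4.** *We have $\bigcap_{v\in C}M(v)\subseteq\mathrm{Sol}$. If (2) holds, then*

$$f(u,v)+f(v,u)+\alpha(u,v)\le0,\qquad\forall u,v\in C, \tag{5}$$

*and the inclusion is an equality, so that $\Omega_\alpha=\Omega$.*

*Proof.* Let $x\in\bigcap_vM(v)$, $y\in C$, and $v_t=x+t(y-x)$ with $0<t\le1$. Assumption 2 gives

$$G(x,v_t;v_t)=-G(v_t,x;v_t)\ge-tG(y,x;v_t),\qquad b(v_t,x)-b(v_t,v_t)\ge-t[b(v_t,y)-b(v_t,x)].$$

Add these inequalities and use $x\in M(v_t)$ to get

$$G(y,x;v_t)+b(v_t,y)-b(v_t,x)\ge\alpha(x,v_t)/t.$$

Letting $t\downarrow0$ yields $f(x,y)\ge0$.

By Assumption 2(iii) and (iv), $f(u,v)+f(v,u)\le G(v,u;u)-G(v,u;v)$. So (2) implies (5), and (5) places every solution in every $M(v)$. □

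For $u\in C$ and $\lambda>0$, define the *local resolvent* $\mathrm{res}^f_\lambda(u)$ as the set of $z\in C\cap B[u,\lambda]$ such that

$$f(z,y)+\frac{\|y-u\|^2-\|z-u\|^2}{2\lambda}\ge0,\qquad\forall y\in C\cap B[u,\lambda]. \tag{6}$$

**Lemma 5.** *If (2) holds, then $\mathrm{res}^f_\lambda(u)\ne\emptyset$.*

*Proof.* Replace $C$ by $C\cap B[u,\lambda]$ and $b(z,y)$ by $b(z,y)+\|y-u\|^2/(2\lambda)$. The assumptions are preserved, so it suffices to show that $\mathrm{Sol}\neq\emptyset$ when $C$ is bounded.

In that case each $M(v)$ is weakly compact, by the Eberlein–Šmulian theorem. If $z=\sum t_iv_i$ is a convex combination, then $0=f(z,z)\le\sum t_if(z,v_i)$. Hence $f(z,v_i)\ge0$ for some $i$, and $z\in M(v_i)$ by (5). Lemmas 2 and 4 finish the proof. □

For $w\in C$, freeze the third variable of $G$:

$$f^w(u,v)=G(v,u;w)+b(u,v)-b(u,u).$$

The frozen trifunction satisfies Assumption 2 and is monotone. Lemmas 4 and 5 therefore apply to $f^w$ with $\alpha=0$, whether or not $G$ satisfies (2).

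Finally, fix $x_0\in C$ and write

$$h(y)=D_g(y,x_0),\qquad m(K)=\inf_Kh,\qquad m(\emptyset)=+\infty.$$

By Lemma 1(i), the infimum is attained on every nonempty w-closed set.

**Lemma 6.** *Let $K_1\supseteq K_2\supseteq\cdots$ be w-closed with $\sup_nm(K_n)<\infty$, and let $y_n$ minimize $h$ on $K_n$. Then a subsequence of $\{y_n\}$ converges strongly to a point $p\in\bigcap_nK_n$ with $h(p)=\lim_nm(K_n)$.*

*Proof.* A subsequence converges weakly to some $p\in\bigcap_nK_n$. For every $n$ we have $m(K_n)\le h(p)\le\lim_km(K_k)$. So $h(y_n)\to h(p)$, and Lemma 1(iii) applies. □

## 4. Main Result

We treat two cases.

**(I)** $G$ satisfies (2). Put $f_n=f$.

**(II)** For each $x\in C$ and $\varepsilon>0$ there is $\tau>0$ such that

$$|G(y,z;w)-G(y,z;w')|\le\varepsilon\|y-z\|,\qquad\forall y,z\in C,\quad\forall w,w'\in C\cap B[x,\tau]. \tag{7}$$

Put $f_n=f^{u_n}$, with $u_n$ as defined below.

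Condition (7) holds for $G(v,u;w)=\langle Aw,v-u\rangle$ whenever $A$ is norm continuous.

**Iterative Algorithm 1.** Choose $x_{-1},x_0\in C$ and a tolerance $\eta>0$, and put $\eta_i=2^{-i}\eta$. Choose also:

- a bounded real sequence $\{\theta_n\}$;
- $\{\alpha_n\},\{\beta_n\}\subseteq[0,1]$ with $\liminf_n\alpha_n(1-\beta_n)<1$;
- $\varepsilon_n\ge0$ with $\varepsilon_n\to0$;
- $\lambda_n>0$, taking each value $2^{-j}$ ($j\ge1$) infinitely often.

The algorithm stores a finite list $(a_1,\dots,a_k)$ of earlier iterates, with half-spaces

$$Q_i=\{y\in X:\langle\nabla g(x_0)-\nabla g(a_i),y-a_i\rangle\le\eta_i\}.$$

Start with $C_0=C$ and the list $(x_0)$. For $n\ge0$, compute

$$\left.\begin{aligned}
&u_n=\mathrm{proj}^g_C(x_n+\theta_n(x_n-x_{n-1})),\\
&v_n=\nabla g^*(\alpha_n\nabla g(u_n)+(1-\alpha_n)\nabla g(Tu_n)),\\
&w_n=\nabla g^*(\beta_n\nabla g(Tu_n)+(1-\beta_n)\nabla g(v_n)),\\
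&z_n\in\mathrm{res}^{f_n}_{\lambda_n}(u_n),\\
&E_n(\varepsilon)=\{y\in C_n:D_g(y,w_n)\le D_g(y,u_n),\ f(z_n,y)+\alpha(y,z_n)\le\varepsilon\}.
\end{aligned}\right\}\tag{8}$$

Let $C_{n+1}$ be any w-closed set with $E_n(0)\subseteq C_{n+1}\subseteq E_n(\varepsilon_n)$, for instance $E_n(0)$. Stop if it is empty.

Otherwise put $K^0=C_{n+1}$ and $K^i=K^{i-1}\cap Q_i$. The *retained index* is the largest $j\in\{0,\dots,k\}$ such that

$$m(K^i)\le m(K^{i-1})+\eta_i\qquad\text{for all }1\le i\le j. \tag{9}$$

Let $x_{n+1}$ minimize $h$ on $K^j$, and replace the list by $(a_1,\dots,a_j,x_{n+1})$.

**Theorem 1.** *Let Assumptions 1–3 hold, let $T:C\to C$ be Bregman relatively nonexpansive, and run Iterative Algorithm 1 in case (I) or case (II).*

*(a) If the algorithm does not stop and $\sup_nD_g(x_n,x_0)<\infty$, then $\{x_n\}$ converges strongly to a point $\bar x\in\Omega$.*

*(b) The hypotheses of (a) hold whenever $\Omega_\alpha\ne\emptyset$. In case (I), this just means $\Omega\neq\emptyset$. Moreover,*

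$$D_g(\bar x,x_0)\le\inf_{p\in\Omega_\alpha}D_g(p,x_0)+\eta. \tag{10}$$

*(c) In case (I), if $\Omega\neq\emptyset$, each $\alpha(\cdot,v)$ is convex, and $C_{n+1}=E_n(0)$ for all $n$, then $\bar x=\mathrm{proj}^g_\Omega x_0$.*

*Proof.* We proceed in six steps. The hypotheses of (a) are assumed in Steps 2–5.

**Step 1.** *The iteration is well defined until it stops, $\Omega_\alpha\subseteq C_n$, and*

$$m(C_n)\le h(x_n)\le m(C_n)+\eta. \tag{11}$$

The point $z_n$ exists by Lemma 5. The set $E_n(0)$ is w-closed, since $D_g(\cdot,w_n)-D_g(\cdot,u_n)$ is continuous and affine. If $C_{n+1}\neq\emptyset$, then (9) shows that $K^j\ne\emptyset$, and summing (9) gives (11).

With $\gamma_n=1-\alpha_n(1-\beta_n)$, we have

$$\nabla g(w_n)=(1-\gamma_n)\nabla g(u_n)+\gamma_n\nabla g(Tu_n). \tag{12}$$

For $p\in\Omega_\alpha$, Lemma 1(i) and Definition 1 give $D_g(p,w_n)\le D_g(p,u_n)$. Also $p\in M(z_n)$. By induction, $p\in C_n$ for all $n$.

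**Step 2.** *For every $j$, the retained index is eventually at least $j$.*

This is trivial for $j=0$. Assume it for $j-1$. Then $Q_1,\dots,Q_{j-1}$ are eventually fixed. For large $n$, the sets $K_n=C_n\cap Q_1\cap\dots\cap Q_{j-1}$ decrease, and $m(K_n)\le h(x_n)$ is bounded.

Suppose that, for infinitely many $n$, the index retained when choosing $x_n$ equals $j-1$. For these $n$, the point $x_n$ minimizes $h$ on $K_n$ and becomes $a_j$. By Lemma 6, a subsequence of these points converges strongly to some $p\in\bigcap_nK_n$ with $h(p)=\lim_nm(K_n)$. For a sufficiently late member $x_n$ of that subsequence,

$$\langle\nabla g(x_0)-\nabla g(x_n),p-x_n\rangle\le\eta_j,\qquad h(p)\le m(K_n)+\eta_j.$$

Thus $p$ lies in the half-space $Q_j$ created by $x_n$. For every $l>n$,

$$m(K_l\cap Q_j)\le h(p)\le m(K_l)+\eta_j.$$

This half-space therefore passes the test (9) forever, which is a contradiction.

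**Step 3.** *The sequence $\{x_n\}$ converges strongly to a point $\bar x\in\bigcap_nC_n$.*

From now on, $a_j$ and $Q_j$ denote the final values given by Step 2. The sequence $\{a_j\}$ is a subsequence of $\{x_n\}$.

The sequence $\{x_n\}$ is bounded. Let $q$ be the weak limit of any subsequence. Then $q$ belongs to every $C_n$ and every $Q_j$. For fixed $j$ and all large $n$, summing (9) over the retained positions beyond $j$ gives

$$h(x_n)\le m(C_n\cap Q_1\cap\dots\cap Q_j)+\sum_{i>j}\eta_i\le h(q)+\eta_j.$$

Hence $\ell:=\limsup_nh(x_n)\le h(q)$. By weak lower semicontinuity, $h$ tends to $h(q)=\ell$ along the subsequence. By Lemma 1(iii), the subsequence converges strongly. So $\{x_n\}$ is relatively norm compact, and $h=\ell$ at all its cluster points.

Let $p$ be a cluster point of $\{a_j\}$, and let $q$ be any cluster point of $\{x_n\}$. Since $q\in Q_j$ for all $j$, passing to the limit gives

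$$\langle\nabla g(x_0)-\nabla g(p),q-p\rangle\le0.$$

Now (4) and $h(p)=h(q)$ yield $D_g(q,p)\le0$. Thus $q=p$, and $x_n\to\bar x:=p$.

**Step 4.** *We have $u_n\to\bar x$ and $\bar x\in F(T)$.*

Since $\{\theta_n\}$ is bounded, $x_n+\theta_n(x_n-x_{n-1})\to\bar x$. Lemma 1(ii) and (iv) give $u_n\to\bar x$. As $\bar x\in C_{n+1}$, we have $D_g(\bar x,w_n)\le D_g(\bar x,u_n)\to0$, so $w_n\to\bar x$.

Along a subsequence, $\gamma_n$ stays away from zero. There (12) gives $\nabla g(Tu_n)\to\nabla g(\bar x)$, and so $Tu_n\to\bar x$. Hence $\bar x\in F(T)$.

**Step 5.** *We have $\bar x\in\mathrm{Sol}$.*

Fix $0<\varepsilon<1/5$. Choose $\tau$ as in Assumption 3(ii) at $\bar x$ and, in case (II), also as in (7) at $\bar x$. Fix $\lambda=2^{-j}\le\min\{\varepsilon,\tau/2\}$. Consider the infinitely many $n$ for which $\lambda_n=\lambda$ and $d_n:=\|u_n-\bar x\|\le\lambda$. Put $s_n=\|z_n-u_n\|\le\lambda$. Then $\|z_n-\bar x\|\le s_n+d_n\le\tau$.

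Since $\bar x\in C_{n+1}$,

$$f(z_n,\bar x)\le\varepsilon_n-\alpha(\bar x,z_n)\le\varepsilon_n+\varepsilon\|z_n-\bar x\|.$$

In both cases, $f_n(z_n,\bar x)\le f(z_n,\bar x)+\varepsilon\|z_n-\bar x\|$. Taking $y=\bar x$ in (6) for $f_n$, we obtain

$$\frac{s_n^2-d_n^2}{2\lambda}\le\varepsilon_n+2\varepsilon(s_n+d_n).$$

Therefore $\limsup s_n\le4\varepsilon\lambda$ along these indices. Pick one with $s_n\le5\varepsilon\lambda<\lambda$, and write $\zeta_\varepsilon=z_n$.

For $y\in C$ and small $t>0$, the point $\zeta_\varepsilon+t(y-\zeta_\varepsilon)$ lies in $C\cap B[u_n,\lambda]$. By (6) and convexity,

$$0\le tf_n(\zeta_\varepsilon,y)+\frac{(s_n+t\|y-\zeta_\varepsilon\|)^2-s_n^2}{2\lambda}.$$

Divide by $t$ and let $t\downarrow0$. This gives

$$f_n(\zeta_\varepsilon,y)\ge-5\varepsilon\|y-\zeta_\varepsilon\|\quad\forall y\in C,\qquad\text{while}\quad\|\zeta_\varepsilon-\bar x\|\le2\varepsilon. \tag{13}$$

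In case (I), inequalities (5) and (13) give

$$f(y,\zeta_\varepsilon)+\alpha(\zeta_\varepsilon,y)\le5\varepsilon\|y-\zeta_\varepsilon\|.$$

Letting $\varepsilon\downarrow0$ shows that $\bar x\in M(y)$ for all $y\in C$. Lemma 4 gives $\bar x\in\mathrm{Sol}$.

In case (II), inequalities (7) and (13) give $f^{\bar x}(\zeta_\varepsilon,y)\ge-6\varepsilon\|y-\zeta_\varepsilon\|$. Apply the preceding argument to the monotone bifunction $f^{\bar x}$, with $\alpha=0$. It yields $f(\bar x,y)=f^{\bar x}(\bar x,y)\ge0$ for all $y\in C$. This proves (a).

**Step 6.** *Parts (b) and (c) hold.*

If $\Omega_\alpha\ne\emptyset$, Step 1 shows that $C_n\neq\emptyset$ and $h(x_n)\le m(\Omega_\alpha)+\eta$. Together with (a) and Lemma 4, this proves (b).

In (c), every $C_n$ is closed and convex. Suppose that $x_l=\mathrm{proj}^g_{C_l}x_0$ for all $l\le n$. By Lemma 1(iv), every stored half-space contains $C_{n+1}$, so $x_{n+1}=\mathrm{proj}^g_{C_{n+1}}x_0$. By induction this holds for all $n$. Hence $\bar x$ is the unique minimizer of $h$ on $\bigcap_nC_n$. That set contains $\Omega$, and $\bar x\in\Omega$, which proves (c). □

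**Remark 1.** Suppose that $\alpha(u,v)=\alpha'(u,v)+\iota_K(u)$. Here $\iota_K$ is the indicator function of a bounded closed convex set $K\subseteq C$, and each $\alpha'(\cdot,v)$ is finite and weakly sequentially continuous on $K$. By the Eberlein–Šmulian theorem, $\alpha'(\cdot,v)$ is then weakly continuous on $K$.

If $\varepsilon_n>0$, weak compactness provides finitely many closed convex sets $P_i$ with union $K$, on each of which $\alpha'(\cdot,z_n)$ oscillates by at most $\varepsilon_n$. An admissible choice is

$$C_{n+1}=\bigcup_i\Big\{y\in C_n\cap P_i:\ D_g(y,w_n)\le D_g(y,u_n),\ f(z_n,y)+\inf_{P_i}\alpha'(\cdot,z_n)\le0\Big\}.$$

Every minimization of $h$ then reduces to finitely many convex problems. In case (II), the resolvent problem is monotone as well. The number of pieces may grow quickly, and we claim no rate of convergence.

## 5. Consequences

Taking $\alpha=0$ in Theorem 1(c) recovers the conclusion of [1] for our iteration, under weaker conditions on $g$ and on the parameters.

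**Corollary 1.** *If $G$ is monotone and $\Omega\ne\emptyset$, then the algorithm in case (I), with $\alpha=0$ and $C_{n+1}=E_n(0)$, converges strongly to $\mathrm{proj}^g_\Omega x_0$.*

The next result concerns two classical families of nonmonotone operators; see [25] for background.

**Corollary 2.** *Let $G(v,u;w)=\langle Aw,v-u\rangle$ and $\Omega\neq\emptyset$. Assume one of the following.*

*(i) $Au=\mathbf A(u,u)$, where $\mathbf A:C\times C\to X^*$ is norm continuous, each $\mathbf A(\cdot,w)$ is monotone, and each $\mathbf A(v,\cdot)$ is weak-to-norm sequentially continuous.*

*(ii) $X$ is separable, $C$ is bounded, and $A$ is bounded, norm continuous and of class $(S)_+$. That is, $u_k\rightharpoonup u$ and $\limsup\langle Au_k,u_k-u\rangle\le0$ imply $u_k\to u$.*

*Then (2) and Assumption 3 hold for the function $\alpha$ given in the proof. With this $\alpha$, the algorithm converges strongly, in either case, to a point $\bar x\in\Omega$ with $h(\bar x)\le m(\Omega)+\eta$.*

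*Proof.* Put $\Delta(u,v)=\langle Au-Av,u-v\rangle$.

(i) Take $\alpha(u,v)=\langle\mathbf A(v,u)-\mathbf A(v,v),u-v\rangle$. Monotonicity of $\mathbf A(\cdot,u)$ gives $\Delta\ge\alpha$. The function $\alpha(\cdot,v)$ is weakly sequentially continuous. Assumption 3(ii) holds because $\|\mathbf A(v,u)-\mathbf A(v,v)\|\to0$ as $v\to u$.

(ii) The weak topology of $C$ is metrizable. Let $\alpha(\cdot,v)$ be the weakly lower semicontinuous envelope of $\Delta(\cdot,v)$. Only Assumption 3(ii) needs proof.

Fix $x\in C$ and $\varepsilon>0$. Let $N>0$ bound $\|Au\|$ on $C$, and choose $\tau_0>0$ such that $\|Au-Av\|\le\varepsilon$ for $u,v\in C\cap B[x,\tau_0]$. By $(S)_+$, every sequence $u_k\rightharpoonup x$ satisfies $\liminf\langle Au_k,u_k-x\rangle\ge0$. There is also $\delta>0$ such that this lower limit is at least $\delta$ for all such sequences outside $B[x,\tau_0]$. Otherwise a diagonal sequence would contradict $(S)_+$.

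Let $\|v-x\|\le\min\{\tau_0,\delta/(2N)\}$ and $u_k\rightharpoonup x$. Then

$$\Delta(u_k,v)=\langle Au_k,u_k-x\rangle+\langle Au_k-Av,x-v\rangle+o(1).$$

Along a subsequence inside $B[x,\tau_0]$, the lower limit is at least $-\varepsilon\|x-v\|$. Along a subsequence outside, it is at least $\delta-2N\|x-v\|\ge0$. Hence $\alpha(x,v)\ge-\varepsilon\|x-v\|$.

In both situations Lemma 4 gives $\Omega_\alpha=\Omega$, and Theorem 1(b) applies. □

In (i), the function $\alpha$ is explicit. In (ii) it is defined from $A$, and it must be supplied to the algorithm. In case (II), a countable list of candidates for $\alpha$ is enough.

**Corollary 3.** *Assume (7). Let $\alpha^{(1)},\alpha^{(2)},\dots$ satisfy Assumption 3, with $\Omega_{\alpha^{(l)}}\neq\emptyset$ for at least one $l$. Let $\{l_r\}$ take each positive integer value infinitely often. In round $r=1,2,\dots$, run the algorithm afresh in case (II) with $\alpha^{(l_r)}$, and end the round if it stops or if $h(x_n)>r$. Then some round never ends, and its iterates converge strongly to a point of $\Omega$.*

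*Proof.* By Step 1, a round with $r\ge m(\Omega_{\alpha^{(l_r)}})+\eta$ cannot end, and such values of $r$ exist. Apply Theorem 1(a) to the first round that does not end. □

## 6. Examples and Sharpness

**Example 1.** Scheme (3) fails without monotonicity. Take $X=\mathbb R$, $g(x)=x^2/2$, $C=[-1,1]$, $b=0$ and

$$G(v,u;w)=-\tfrac12w(v-u),\qquad\alpha(u,v)=-\tfrac12(u-v)^2.$$

Let $T$ be the projection onto $[-1/2,1/2]$. All stated hypotheses of [1, Theorem 2] hold, $\mathrm{Sol}=\{-1,0,1\}$, and $\Omega=\{0\}$.

Start (3) at $x_{-1}=x_0=1/4$. Then $w_0=1/4$, $z_0=1/2$ and $x_1=3/8$. From then on $Q_n=[x_n,1]$, so $x_n\ge3/8$ for as long as the iteration is defined. In contrast, Iterative Algorithm 1 converges to $0$.

**Example 2.** Theorem 1 goes beyond compact perturbations of monotone problems. Let $D\subset\mathbb R^2$ be a bounded domain containing $0$, let $C=X=H_0^1(D)$, and let $a:\mathbb R\to[1,2]$ be continuous and nonconstant. Define

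$$\langle\mathbf A(u,w),y\rangle=\int_Da(w)\nabla u\cdot\nabla y\,dx.$$

Rellich's theorem and dominated convergence verify Corollary 2(i) for $Au=-\mathrm{div}(a(u)\nabla u)$. The same is true after adding any completely continuous lower-order term.

Choose $s,t$ with $a(s)<a(t)$, and $1<\kappa<a(t)/a(s)$. Let $u_0,v_0\in C_c^\infty(D)$ equal $s$ and $t$, respectively, on a disc. For smooth $\varphi$ supported in that disc, put $u=u_0+\kappa\varphi$ and $v=v_0+\varphi$. Then

$$\Delta(u,v)=\Delta(u_0,v_0)+(\kappa-1)\int_D\big(\kappa a(s+\kappa\varphi)-a(t+\varphi)\big)|\nabla\varphi|^2dx.$$

This is negative when $\|\varphi\|_\infty$ is small and $\|\nabla\varphi\|_2$ is large. The rescaled functions $u(k\,\cdot)$ and $v(k\,\cdot)$ tend weakly to zero and give the same negative value of $\Delta$. So $A$ is not the sum of a monotone and a completely continuous operator, and no compact linear operator $K$ satisfies $\Delta(u,v)\ge-\|K(u-v)\|^2$.

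Such a bound can fail even at a solution. On $\ell^2$, let $(Av)_i=-\operatorname{sgn}(v_i)\min\{|v_i|,2^{-i}\}$. Corollary 2(i) applies with $\mathbf A(u,w)=Aw$. The only zero of $A$ is $0$, and $\langle Av,v\rangle=-\|v\|^2$ for $v=2^{-i}e_i$. Thus $\langle Av,v\rangle\ge-\|Kv\|^2$ holds for no compact $K$.

We turn to the negative results. Take $C=X$, $T=I$, $b=0$ and $G(v,u;w)=\langle Aw,v-u\rangle$, so that $\Omega=A^{-1}(0)$.

Fix $L>0$. A *method* is a deterministic rule which, at step $n$, uses the earlier replies to announce a point $x_n$ and pose a query. A *query* is a set $R\subseteq X\times X^*$ that meets the graph of every $L$-Lipschitz operator. A valid *reply* is any pair $(z,Az)\in R$, and we call $z$ its reply point. This model includes evaluations of $A$. It also includes every resolvent problem that is solvable for all $L$-Lipschitz operators. Computation between queries is unrestricted.

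**Theorem 2.** *Let $X$ be separable and reflexive, and let $S\subseteq X$ be analytic (for example, Borel).*

*(a) If $S$ lies in a $\sigma$-compact set, there is a method, using only evaluations, that converges strongly to a zero of every Lipschitz operator having a zero in $S$.*

*(b) Otherwise, for every method there are an $L$-Lipschitz operator with a zero in $S$, and valid replies, for which $\{x_n\}$ does not converge even weakly to a zero.*

*Proof.* (a) Cover $S$ by increasing compact sets $K_l$, and put

$$\alpha^{(l)}(u,v)=-l\|u-v\|^2+\iota_{K_l}(u).$$

Weak and strong convergence agree on $K_l$, so Assumption 3 holds. Let $p\in S$ be a zero of $A$. For large $l$, we have $p\in K_l$ and $\langle Av,p-v\rangle\le l\|p-v\|^2$ for all $v$. Hence $p\in\Omega_{\alpha^{(l)}}$. Apply Corollary 3, noting that each step uses only $Au_n$ and $Az_n$.

(b) By Lemma 3, $S$ contains a nonempty closed set $F$ in which no nonempty relatively open set is totally bounded. Thus, for each open ball $B(c,\rho)$ with $c\in F$, we can fix a radius $\rho'\le\rho/4$ and infinitely many disjoint balls $B(c',\rho')$ with $c'\in F$ and $\|c'-c\|\le\rho/4$. Call these balls its *successors*.

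A *chain* is a finite or infinite sequence of balls $B(c_j,\rho_j)$, each a successor of the preceding one. Put $s_j=2^{-j}\rho_j$, and note that $s_{j+1}$ is determined by the $j$th ball. With $\chi(t)=\min\{1,\max\{0,2-2t\}\}$, associate with the chain the function

$$\phi(x)=\sum_j(s_j-s_{j+1})\,\chi(\|x-c_j\|/\rho_j). \tag{14}$$

It has the following properties.

- It is $4$-Lipschitz, since $\sum_j2s_j/\rho_j\le4$. It vanishes outside the first ball, and $0\le\phi\le\rho_0$.
- Appending a ball changes $\phi$ only inside that ball.
- For a finite chain, $\phi<\rho_0$ everywhere.
- For an infinite chain, the centres converge to some $c\in F$ with $\|c-c_j\|\le\rho_j/3$ for all $j$. Hence $\phi(c)=\rho_0$.

Choose distinct $c^+,c^-\in F$. Choose a unit vector $e\in X^*$, a real $\gamma$ and $\rho_0>0$ such that $\pm(\langle e,x\rangle-\gamma)>0$ on $B(c^\pm,\rho_0)$. Start one chain at each of these balls, and define the $L$-Lipschitz operator

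$$Ax=\tfrac L8\big(\rho_0-\phi_+(x)-\phi_-(x)\big)e.$$

Keep an active sign $\sigma$, initially $+$. At step $n$, do the following.

1. Answer the query using the current operator.
2. Reverse $\sigma$ if $\sigma(\langle e,x_n\rangle-\gamma)>0$.
3. Extend the chain of sign $\sigma$ by a successor that contains no reply point obtained so far.

All replies remain valid for the limiting operator. At least one chain is infinite, so this operator has a zero in $F\subseteq S$. Each of its zeros lies in the first ball of an infinite chain.

If $\sigma$ is reversed infinitely often, a weak limit $x$ of $\{x_n\}$ satisfies $\langle e,x\rangle=\gamma$. It lies in neither ball, so it is not a zero. Otherwise, only the chain of the final sign $\sigma$ is infinite, while $\sigma(\langle e,x_n\rangle-\gamma)\le0$ for all large $n$. Again no weak limit is a zero. □

**Remark 2.** Every $L$-Lipschitz operator satisfies (2) with the norm-continuous function $\alpha(u,v)=-L\|u-v\|^2$, which obeys Assumption 3(ii). An infinite-dimensional Banach space is not $\sigma$-compact. Taking $S=X$ therefore shows that Assumption 3(i) cannot be replaced by norm continuity, whatever method is used.

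Finally, the tolerance in (10) is unavoidable, even on the real line, where this $\alpha$ satisfies all of Assumption 3.

**Theorem 3.** *For every method on $X=\mathbb R$, there are an $L$-Lipschitz function $A$ having a zero, and valid replies, for which $\{x_n\}$ does not converge to a zero of least absolute value.*

*Proof.* Use (14), now giving $B(c,\rho)$ the two successors $B(c\pm\rho/4,\rho/4)$. Chains start at pairwise disjoint intervals $\pm(1-3\rho_0,1-\rho_0)$, where $\rho_0\le1/4$ depends on the chain. Put

$$A(x)=\frac L{13}\min\{1,||x|-1|\}\Big(1-\sum_{\text{chains}}\frac{\phi(x)}{\rho_0}\Big).$$

On a starting interval the minimum is at most $3\rho_0$, while $\phi/\rho_0$ is $(4/\rho_0)$-Lipschitz. So $A$ is $L$-Lipschitz at every finite stage, and hence in the limit.

Begin with $\sigma=+$ and one chain on the positive side. At step $n$, answer using the current function, and then proceed as follows.

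- If $\sigma x_n>0$, reverse $\sigma$ and start a new chain on side $\sigma$. Take $\rho_0$ so small that its interval misses all earlier starting intervals and all reply points.
- Otherwise, extend the newest chain by a successor that misses the new reply point.

In either event, the ball just added contains no reply point obtained so far. Thus all replies stay valid.

If there are infinitely many reversals, the only possible limit of $\{x_n\}$ is $0$, and $A(0)\neq0$. Otherwise the last chain is the only infinite one. The limit of its centres is then the unique zero of least absolute value, and it has the final sign $\sigma$. But $\sigma x_n\le0$ for all large $n$. □

## 7. Conclusion

For the GMVLIP with a Bregman relatively nonexpansive fixed-point constraint, strong convergence does not depend on monotonicity. Under Assumptions 1 and 2, it suffices that a common solution exist and that a known relaxation term $\alpha$ satisfy Assumption 3. The price is the storage of all cuts and projection onto possibly nonconvex sets. Within the query model of Section 6, the weak topology in Assumption 3 cannot be replaced by the norm topology, and the tolerance in (10) cannot be set to zero.
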